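# A Sharp Logarithmic Limit on Kernel Choice in the Stein Test for Inhomogeneous Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single observed network can be tested against an inhomogeneous random graph (IRG) model with the two-sided kernel Stein test IRG-gKSS of Fatima and Reinert. We determine how much the choice of kernel can achieve in the worst case over all IRG null models on $n$ vertices. We take $n$ large, a fixed level of at most 10%, and a kernel which does not depend on the null edge probabilities. For every such kernel there is a null model whose test accepts a network at cut distance at least $c/\sqrt{\log n}$. An explicit kernel of rank two rejects, for every null model, all networks at distance $4/\sqrt{\log n}$ or more. For the upper-tail version of the test, at levels below $1/16$, the logarithmic barrier persists when null and alternative are both IRG models with edge probabilities bounded away from 0 and 1. For the two-sided test it does not. Finally, combining two kernels gives the worst-case rate $O(n^{-1/4})$, and a kernel adapted to the null model gives the optimal rate $n^{-1/2}$.

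## 1 INTRODUCTION

Network data usually come as one graph, without replicates. A standard baseline for such data is the inhomogeneous random graph (IRG) model, in which each vertex pair carries an edge independently, with its own probability. Fatima and Reinert (2025) test a specified IRG model against a general alternative, whose edges may be dependent. Their statistic, IRG-gKSS, builds on Xu and Reinert (2021) and Reinert and Ross (2019), and it requires a graph kernel. They find no uniformly best kernel, advise trying several, and leave the choice as an open problem. How good can the test become if any kernel at all is allowed?

There is a natural benchmark. The spectral norm of the difference between the adjacency matrix and the null probability matrix detects all departures of order $n^{-1/2}$ in normalised spectral or cut norm. The minimax theory for IRG models is developed in Dan and Bhattacharya (2020) and Ghoshdastidar et al. (2020).

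For graph kernel Stein statistics, Weckbecker et al. (2022) compare kernels by simulation. Limitations of kernel Stein discrepancies (KSDs) are known in other settings. Gorham and Mackey (2017) show that light-tailed kernels on $\mathbb R^d$ can miss non-convergence, and that inverse multiquadric (IMQ) kernels repair this for a class of targets. Hagrass et al. (2024) show that the unregularised KSD test for i.i.d. samples is not minimax optimal over smoothness classes defined through the kernel. Cribeiro-Ramallo et al. (2025) give lower bounds for estimating a KSD. We are not aware of an earlier lower bound on the separation rate of a single-network Stein test which holds for all kernels.

In this paper we prove such a bound, together with a matching construction. The obstruction is that the squared statistic, however intricate as a function of the network, is a quadratic form in the residual between the network and the null probabilities. The paper contributes the following, for large $n$.

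1. At fixed levels up to 10%, every kernel chosen without reference to the null probabilities accepts, for some null model, a network at cut distance at least $c/\sqrt{\log n}$. A kernel of rank two attains this order.
2. For the upper-tail test at levels below $1/16$, the barrier already arises among IRG models with probabilities bounded away from 0 and 1. Among such models the two-sided test can reach a polynomial rate.
3. Over all null models and networks, two kernels achieve $O(n^{-1/4})$, and a kernel depending on the null model achieves $O(n^{-1/2})$.

All proofs are given in full in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Inhomogeneous Random Graph Models

Let $E$ be the set of the $N=\binom n2$ vertex pairs. A network is a vector $x\in\{0,1\}^E$, with $|x|$ edges. For $p\in[0,1]^E$ we write $X\sim\mathrm{IRG}(p)$, or use $\mathbb P_p$, when the $X_s$ are independent Bernoulli$(p_s)$ variables.

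We identify $v\in\mathbb R^E$ with a symmetric matrix with zero diagonal. Its cut norm and normalised spectral norm are
$$\|v\|_\square=\frac1{n^2}\max_{U,V\subseteq[n]}\Big|\sum_{i\in U,\,j\in V}v_{ij}\Big|,\qquad \|v\|_{\rm sp}=\frac1n\|v\|_{\rm op},$$
so that $\|v\|_\square\le\|v\|_{\rm sp}$. By Corollary 4.4.8 of Vershynin (2018) there is an absolute constant $C_0$ such that, if the $W_s$ are independent and centred with $|W_s|\le2$, then
$$\mathbb P\big(\|W\|_{\rm sp}>C_0n^{-1/2}\big)\le4e^{-n}.\tag{1}$$

### 2.2 The IRG-gKSS Test

Let $x^s$ be $x$ with coordinate $s$ flipped. Let $\Delta_sf(x)$ be the value of $f$ with $x_s$ set to 1, minus its value with $x_s$ set to 0. Multiplied by $N$, the Stein operator of Fatima and Reinert (2025) is
$$L_pf(x)=\sum_{s\in E}(p_s-x_s)\Delta_sf(x)=\sum_{s\in E}|p_s-x_s|\,\{f(x^s)-f(x)\}.$$

A *kernel* is any positive semidefinite kernel $K$ on $\{0,1\}^E$, with reproducing kernel Hilbert space $\mathcal H$. It may depend on $n$ and on vertex labels. Unless we say otherwise, the same kernel is used for all $p$. Multiplied by $N$, the IRG-gKSS statistic is
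$$T_p(x)=\|p-x\|_x,\qquad\text{where}\quad\|v\|_x=\Big\|\sum_{s\in E}v_s\,\Delta_sK(x,\cdot)\Big\|_{\mathcal H}.\tag{2}$$
If $K(x,y)=\sum_if_i(x)f_i(y)$, then $T_p^2=\sum_i(L_pf_i)^2$.

We use exact $P$-values, which are the limits of the Monte Carlo $P$-values:
$$\pi_p^+(x)=\mathbb P_p\big(T_p(X)\ge T_p(x)\big),\qquad \pi_p^-(x)=\mathbb P_p\big(T_p(X)\le T_p(x)\big).$$
The *two-sided test* of Fatima and Reinert (2025) rejects when $\pi_p(x):=2\min\{\pi_p^+(x),\pi_p^-(x)\}\le\alpha$. The *upper-tail test*, as in Xu and Reinert (2021), rejects when $\pi_p^+(x)\le\alpha$.

### 2.3 The Resolution of a Test

The alternative is unspecified and there is only one observation. We therefore ask what acceptance certifies about that observation. The *resolution* of the two-sided test is
$$\mathrm{res}_\alpha(K)=\sup\big\{\|x-p\|_\square:\ p\in[0,1]^E,\ x\in\{0,1\}^E,\ \pi_p(x)>\alpha\big\}.$$

If $\mathrm{res}_\alpha(K)<\varepsilon$, the test has power one against every law concentrated on networks at distance at least $\varepsilon$ from $p$, whatever the dependence between edges. By (1), it also has power at least $1-4e^{-n}$ against every $\mathrm{IRG}(q)$ with $\|q-p\|_\square\ge\varepsilon+C_0n^{-1/2}$. Conversely, an accepted network is itself an IRG alternative, with probabilities in $\{0,1\}$, against which the power is zero. Up to $O(n^{-1/2})$, the resolution is thus the uniform separation radius of the test over all pairs of IRG models.

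## 3 A LOWER BOUND FOR ALL KERNELS

We begin with the upper-tail test.

**Theorem 3.1.** *Let $0<16\alpha<\beta<1$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $\beta$, with the following property. For every $n\ge n_0$ and every kernel there are $p\in[\frac14,\frac34]^E$ and $q\in[c,1-c]^E$ such that*
$$\|p-q\|_\square\ge\frac c{\sqrt{\log n}}\qquad\text{and}\qquad\mathbb P_q\big(\pi_p^+(X)\le\alpha\big)\le\beta.$$

A continuity argument in $p$ carries the bound over to the resolution of the two-sided test.

**Corollary 3.2.** *There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$ and every kernel, there are $p\in[0,1]^E$ and a network $x$ with*
$$\|x-p\|_\square\ge\frac c{\sqrt{\log n}}\qquad\text{and}\qquad\pi_p(x)\ge0.12.$$

**Remark 3.3.**

1. The proofs use only that each $\|\cdot\|_x$ is a Hilbert seminorm which does not depend on $p$. They therefore also cover kernels selected from the observed network, provided the selection rule ignores $p$ and is applied to the simulated networks too.
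2. Fatima and Reinert (2025) use 200 simulations and the 5% level. For the pair in Corollary 3.2, their Monte Carlo $P$-value is at most $0.05$ with probability at most $2\,\mathbb P(\mathrm{Bin}(200,0.06)\le5)<0.04$. This is less than the nominal level.
3. The results are asymptotic, and our constant $c$ is very small. They concern the worst case over null models, and give no lower bound for blockmodels with a few known blocks. The null model in Corollary 3.2 may have probabilities close or equal to 0 or 1.

We outline the argument, which is carried out in Section A. For a matrix $m$ with entries close to $\frac12$, draw $Y\sim\mathrm{IRG}(m)$ and take the random null model $P=m+\lambda(Y-m)$, with $\lambda$ a small constant. If $X\sim\mathrm{IRG}(P)$, then given $X$ the residual $P-X$ has mean $(1-\lambda^2)(m-X)$. If instead $X$ is nearly equal to $Y$, then $X$ has the same marginal law, but the residual is about $(1-\lambda)(m-X)$. This is smaller in every seminorm.

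The saving can be spent on adding to the null model a random cut pattern of cut norm of order $\varepsilon$. To reject nonetheless, the test must lower its critical value by a constant factor whenever such a pattern is added. There is room for order $\varepsilon^{-2}$ patterns. Testing the first model against the last shows that the total decrease is at most a factor $O(n)$. Hence $\varepsilon^{-2}=O(\log n)$.

The count of $\varepsilon^{-2}$ steps is the energy count behind the weak regularity lemma of Frieze and Kannan (1999). Sums of random cuts were used by Conlon and Fox (2012) for lower bounds in that lemma.

## 4 CHOICE OF KERNEL

### 4.1 An Optimal Kernel

It is not obvious that any kernel has resolution tending to zero. Suppose that $K(x,y)$ depends only on the set of pairs at which $x$ and $y$ differ. This includes the product kernels in Assumption 5.1 of Fatima and Reinert (2025), and IMQ kernels in the Hamming distance. At $p\equiv\frac12$,
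$$T_p(x)^2=\tfrac14\sum_{s,t\in E}\{K(x^s,x^t)-K(x^s,x)-K(x,x^t)+K(x,x)\}$$
does not depend on $x$, so every network is accepted.

The outline above indicates what a good kernel must do: its scale must decay exponentially in the amount of structure in the network. We measure this amount by soft thresholding of the spectrum, a device familiar from matrix estimation (Cai et al., 2010). For $v\in[0,1]^E$, let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $v/n$, and put
$$F(v)=\sum_{i=1}^n\big(|\zeta_i|-n^{-1/4}\big)_+^2,\qquad w_\ell=e^{-\ell F},\qquad\tilde w_\ell(x)=\frac{(-1)^{|x|}}{2N}\,w_\ell(x).$$

**Theorem 4.1.** *With $\ell=\frac18\log n$, let*
$$K^*(x,y)=\sqrt n\,w_\ell(x)w_\ell(y)+\tilde w_\ell(x)\tilde w_\ell(y).$$
*There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, all $p\in[0,1]^E$ and all networks $x$ with $\|x-p\|_{\rm sp}\ge4/\sqrt{\log n}$, we have $\pi_p^+(x)\le C/n$.*

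The kernel $K^*$ has rank two and is invariant under relabelling the vertices of either argument. Corollary 3.2 and Theorem 4.1 together give our main conclusion.

**Corollary 4.2.** *For fixed $\alpha\in(0,0.1]$ and all large $n$,*
$$\frac c{\sqrt{\log n}}\le\inf_K\mathrm{res}_\alpha(K)\le\frac4{\sqrt{\log n}},$$
*where $c>0$ is absolute. The same holds with $\|\cdot\|_{\rm sp}$ in place of the cut norm.*

### 4.2 Beyond a Single Kernel

The barrier comes from asking one kernel to serve all null models.

**Proposition 4.3.** *There is an absolute constant $C$ such that the following hold for all large $n$, all $p\in[0,1]^E$ and all networks $x$.*

1. *Let $K_1(x,y)=F(x)F(y)$, and let $K_2(x,y)=\tilde w_\ell(x)\tilde w_\ell(y)$ with $\ell=\sqrt n$. If $\|x-p\|_{\rm sp}\ge Cn^{-1/4}$, then $\pi_p^+(x)\le C/n$ for at least one of these two kernels.*
2. *There is a kernel of rank at most one, depending on $p$, for which $\|x-p\|_{\rm sp}>C_0n^{-1/2}$ implies $\pi_p^+(x)\le4e^{-n}$.*

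By part 1, a Bonferroni combination of two tests has polynomially small resolution. No weighted sum of kernels has this property, since a sum is again a kernel. This supports the advice of Fatima and Reinert (2025) to run several kernels; for aggregation of KSD tests with i.i.d. data, see Schrab et al. (2022).

The order in part 2 is optimal for any test, because every network is at cut distance of order at least $n^{-1/2}$ from $p\equiv\frac12$ (Erdős and Spencer, 1972).

### 4.3 The Role of the Second Tail

Corollary 3.2 produces an accepted network, whereas Theorem 3.1 produces an IRG alternative with probabilities bounded away from 0 and 1. The next example shows that Theorem 3.1 itself does not extend to the two-sided test. That test can also reject because the statistic is more widely spread under the alternative.

**Proposition 4.4.** *There is a sequence of kernels such that, for any fixed $\alpha\in(0,1)$ and $a\in(0,\frac12)$, the power of the two-sided test of $\mathrm{IRG}(p)$ against $\mathrm{IRG}(q)$ tends to one, uniformly over $p,q\in[a,1-a]^E$ with $\|p-q\|_{\rm sp}\ge n^{-1/10}$.*

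## 5 CONCLUSION

At the usual levels, the best worst-case resolution of the IRG-gKSS test with one kernel for all null models is of order $1/\sqrt{\log n}$. No new graph kernel can improve this order. Aggregating tests, or letting the kernel depend on the null model, gives polynomial rates.

Several questions remain. We do not know whether $n^{-1/4}$ is optimal for a bounded number of kernels, or whether Corollary 3.2 holds with null probabilities bounded away from 0 and 1. Sparse null models, with the cut norm rescaled by the edge density, would need a separate analysis.

## References

Cai, J.-F., Candès, E. J. and Shen, Z. (2010). A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization* 20, 1956–1982.

Conlon, D. and Fox, J. (2012). Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis* 22, 1191–1256.

Cribeiro-Ramallo, J., Aich, A., Kalinke, F., Aich, A. B. and Szabó, Z. (2025). The minimax lower bound of kernel Stein discrepancy estimation. arXiv:2510.15058.

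Dan, S. and Bhattacharya, B. B. (2020). Goodness-of-fit tests for inhomogeneous random graphs. *ICML*, PMLR 119, 2335–2344.

Erdős, P. and Spencer, J. (1972). Imbalances in $k$-colorations. *Networks* 1, 379–385.

Fatima, A. and Reinert, G. (2025). A pure hypothesis test for inhomogeneous random graph models based on a kernelised Stein discrepancy. arXiv:2505.21580.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Annals of Statistics* 48, 2208–2229.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*, PMLR 70, 1292–1301.

Hagrass, O., Sriperumbudur, B. and Balasubramanian, K. (2024). Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278.

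Reinert, G. and Ross, N. (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability* 29, 3201–3229.

Schrab, A., Guedj, B. and Gretton, A. (2022). KSD aggregated goodness-of-fit test. arXiv:2202.00824.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Weckbecker, M., Xu, W. and Reinert, G. (2022). On RKHS choices for assessing graph generators via kernel Stein statistics. arXiv:2210.05746.

Xu, W. and Reinert, G. (2021). A Stein goodness-of-fit test for exponential random graph models. *AISTATS*, PMLR 130, 415–423.

# Supplementary Material

## A PROOFS OF THE LOWER BOUNDS

### A.1 Random Vectors in a Hilbert Seminorm

Let $e_s$ be the coordinate vectors of $\mathbb R^E$, and put $\tau(x)^2=\sum_s\|e_s\|_x^2$. The following facts are standard in nature. The last one combines Lévy's reflection argument with the Paley–Zygmund inequality.

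**Lemma A.1.** *For $\delta\in(0,1)$ there is $c_0=c_0(\delta)>0$ such that the following hold for every $x$.*

1. *If $v\in[-1,1]^E$, then $\|v\|_x\le n\tau(x)$.*
2. *If $\mathbb E\xi_s\xi_t=0$ for $s\ne t$ and $\mathbb E\xi_s^2\le a^2$ for all $s$, then $\mathbb P(\|\xi\|_x>a\tau(x)/\sqrt\delta)\le\delta$.*
3. *If $Z$ is uniform on $\{\pm\frac12\}^E$, then $\mathbb P(\|v+Z\|_x\ge\|v\|_x)\ge\frac12$ for every $v\in\mathbb R^E$, and $\mathbb P(\|Z\|_x\ge c_0\tau(x))\ge\frac12-\delta$.*

*Proof.* Part 1 follows from the triangle and Cauchy–Schwarz inequalities. Part 2 is Markov's inequality, since $\mathbb E\|\xi\|_x^2\le a^2\tau(x)^2$. The first claim in part 3 follows from symmetry and
$$\max\{\|v+z\|_x,\|v-z\|_x\}\ge\|v\|_x.\tag{3}$$

For the second claim write $\tau=\tau(x)$, choose an integer $J$ with $(13/16)^J\le\delta$, and put $c_0=(32J)^{-1/2}$. If $\|e_s\|_x^2\ge\tau^2/(2J)$ for some $s$, condition on $Z_s$ and use (3) with $v=Z_se_s$.

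Otherwise we can greedily form $J$ disjoint groups of coordinates, on each of which $\sum\|e_s\|_x^2$ lies in $[\tau^2/(2J),\tau^2/J]$. Let $Z^{(i)}$ be the restriction of $Z$ to group $i$. Expanding the powers gives
$$\mathbb E\|Z^{(i)}\|_x^2\ge\frac{\tau^2}{8J},\qquad\mathbb E\|Z^{(i)}\|_x^4\le3\big(\mathbb E\|Z^{(i)}\|_x^2\big)^2.$$
By the Paley–Zygmund inequality, $\|Z^{(i)}\|_x\ge c_0\tau$ with probability at least $3/16$. Hence this occurs for some $i$ with probability at least $1-\delta$. The event that $i$ is the first such index is unchanged when all signs outside group $i$ are reversed. Given this event, (3) shows that $\|Z\|_x\ge c_0\tau$ with probability at least $\frac12$. ∎

### A.2 Proof of Theorem 3.1

**Constants.** Put $\mu=\beta/4$. Since $\mu/4>\alpha$, we can fix $\delta\in(0,\mu)$ such that, with $\nu=(\mu+3\delta)/\beta$,
$$(\mu-\delta)\big(\tfrac12-2\delta-\nu\big)>\alpha+\delta.\tag{4}$$
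Take $c_0$ from Lemma A.1. Fix $\lambda_1\in(0,\delta]$ such that all $\lambda\in(0,\lambda_1]$ satisfy
$$\lambda^2+\lambda^{5/3}+\lambda^{7/6}\delta^{-1/2}\le\lambda/2,\qquad3\lambda^2+\lambda^{3/2}\delta^{-1/2}\le c_0\lambda.\tag{5}$$
Let $I=\lceil1/\delta\rceil$, let $\lambda_{i+1}=\lambda_i^6$, and put $\lambda_*=\lambda_I$. Finally set
$$b=\frac{\lambda_*}2,\qquad\omega=\lambda_*^2,\qquad\eta=\delta\omega^2,\qquad c=\min\Big\{\frac\eta{16},\frac{b\sqrt{\lambda_*}}{2^9}\Big\}.$$
These constants depend only on $\alpha$ and $\beta$. Let $\varepsilon=c/\sqrt{\log n}$ and $\kappa=64\varepsilon$. We take $n$ large enough that $\kappa\le\eta/8$, $C_0n^{-1/2}\le\varepsilon$ and $4e^{-n}\le\delta$.

**A potential and a random null model.** Let $\gamma(p)$ be the least $t\ge0$ with $\mathbb P_p(T_p(X)>t)\le\alpha$. The upper-tail test rejects exactly when $T_p(x)>\gamma(p)$.

For $m\in\mathcal M=[\frac12-b,\frac12+b]^E$ define
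$$h_m(x)=\|m-x\|_x+\omega\tau(x),\qquad Q(m)=\min\{t\ge0:\mathbb P_m(h_m(X)>t)\le\mu\}.$$
Call $x$ *critical* for $(m,\lambda)$ if
$$\lambda^2\tau(x)<\|m-x\|_x<\lambda^{1/3}\tau(x).$$
Because $\lambda_{i+1}^{1/3}=\lambda_i^2$, the critical sets for $\lambda_1,\dots,\lambda_I$ are disjoint. We choose $\lambda(m)$ among these values so that its critical set has $\mathbb P_m$-probability at most $\delta$. The *random null model at $m$* is
$$P=m+\lambda(Y-m),\qquad Y\sim\mathrm{IRG}(m),\quad\lambda=\lambda(m).$$
Its entries are within $b+\lambda/2\le\lambda<\frac14$ of $\frac12$.

The first step uses only the level of the test.

**Lemma A.2.** *Let $P$ be the random null model at $m\in\mathcal M$, let $\lambda=\lambda(m)$, and let $t\ge0$. If $\mathbb P(\gamma(P)>t)\le\nu$, then $(1-\lambda/2)Q(m)\le t$.*

*Proof.* Given $Y$, draw $X\sim\mathrm{IRG}(P)$. Thus $X_s$ copies $Y_s$ with probability $\lambda$ and is otherwise a fresh Bernoulli$(m_s)$ variable. The pair $(X,Y)$ is exchangeable, and $X\sim\mathrm{IRG}(m)$. Taking the conditional expectation given $Y$ multiplies the orthogonal basis function $\prod_{s\in G}(x_s-m_s)$, $G\subseteq E$, by $\lambda^{|G|}$. Hence
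$$\mathrm{Cov}(f(X),g(Y))\le\lambda\qquad\text{for all }f,g\text{ with values in }[0,1].\tag{6}$$

We claim that, for every $x$ which is not critical,
$$\mathbb P\big(T_P(x)\ge(1-\lambda/2)h_m(x)\,\big|\,X=x\big)\ge\tfrac12-2\delta.\tag{7}$$
Given $X=x$, the $Y_s$ are independent, and their means $m_s+\lambda(x_s-m_s)$ are within $\lambda$ of $\frac12$. Independently for each $s$, couple $Y_s$ to a Bernoulli$(\frac12)$ variable $Z_s+\frac12$ so that the two differ with probability at most $\lambda$. Then $Y-\mathbb E[Y\mid X=x]=Z+\xi$, where the $\xi_s$ are independent and centred with variance at most $\lambda$. Therefore
$$P-x=(1-\lambda^2)(m-x)+\lambda Z+\lambda\xi.$$
Write $A=\|m-x\|_x$ and $\tau=\tau(x)$. By Lemma A.1(2), $\lambda\|\xi\|_x\le\lambda^{3/2}\delta^{-1/2}\tau$ except with probability $\delta$.

If $A\ge\lambda^{1/3}\tau$, then $h_m(x)\le(1+\lambda^{5/3})A$. By the first claim of Lemma A.1(3) and by (5), with probability at least $\frac12-\delta$,
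$$T_P(x)\ge\big(1-\lambda^2-\lambda^{7/6}\delta^{-1/2}\big)A\ge(1-\lambda/2)h_m(x).$$
If $A\le\lambda^2\tau$, then $h_m(x)\le2\lambda^2\tau$. By the second claim of Lemma A.1(3) and by (5), with probability at least $\frac12-2\delta$,
$$T_P(x)\ge\big(c_0\lambda-\lambda^2-\lambda^{3/2}\delta^{-1/2}\big)\tau\ge h_m(x).$$
This proves (7).

Now suppose that $(1-\lambda/2)Q(m)>t$. Let $B$ be the set of non-critical $x$ with $(1-\lambda/2)h_m(x)>t$. By the definitions of $Q(m)$ and $\lambda(m)$, we have $\mathbb P(X\in B)\ge\mu-\delta$.

If $T_P(X)>t$, then either $T_P(X)>\gamma(P)$, which has probability at most $\alpha$, or $\gamma(P)>t$. By (7) and (6),
$$\big(\tfrac12-2\delta\big)\mathbb P(X\in B)\le\alpha+\mathbb P\big(X\in B,\ \gamma(P)>t\big)\le\alpha+\nu\,\mathbb P(X\in B)+\lambda.$$
Since $\lambda\le\delta$, this contradicts (4). ∎

For the rest of the proof we assume that the conclusion of the theorem fails:

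> **(H)** $\mathbb P_q(T_p(X)>\gamma(p))>\beta$ whenever $p\in[\frac14,\frac34]^E$, $q\in[c,1-c]^E$ and $\|p-q\|_\square\ge\varepsilon$.

**Lemma A.3.** *Assume (H), and let $m,m'\in\mathcal M$ satisfy $\|m-m'\|_\square\ge2\varepsilon$. Couple $X\sim\mathrm{IRG}(m)$ and $Y\sim\mathrm{IRG}(m')$ so that the pairs $(X_s,Y_s)$ are independent and take each value in $\{0,1\}^2$ with probability at least $c$. Let $P$ be the random null model at $m'$ built from $Y$. If $\mathbb P(T_P(X)>t)\le\mu+2\delta$, then*
$$\big(1-\lambda(m')/2\big)Q(m')\le t.$$

*Proof.* Given $Y$, we have $X\sim\mathrm{IRG}(q)$ with $q=\mathbb E[X\mid Y]\in[c,1-c]^E$. The vector $P-q$ has independent entries in $[-1,1]$ and mean $m'-m$. By (1), $\|P-q\|_\square\ge\varepsilon$ except with probability $\delta$.

When this inequality holds and $\gamma(P)>t$, (H) gives $\mathbb P(T_P(X)>t\mid Y)>\beta$. Hence
$$\beta\,\{\mathbb P(\gamma(P)>t)-\delta\}\le\mu+2\delta.$$
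Thus $\mathbb P(\gamma(P)>t)\le\nu$, and Lemma A.2 applies at $m'$. ∎

Next we show that adding a suitable cut pattern lowers $Q$ by a constant factor. Put $V(m)=N^{-1}\sum_s(m_s-\frac12)^2$.

**Lemma A.4.** *Assume (H). If $m\in\mathcal M$ and $V(m)\le b^2/8$, then there is $m'\in\mathcal M$ with*
$$\|m'-m\|_\square\ge4\varepsilon,\qquad V(m')\le V(m)+\kappa^2,\qquad Q(m')\le(1-\lambda_*/4)Q(m).$$

*Proof.* By Markov's inequality, the set $G=\{s:|m_s-\frac12|\le b/2\}$ has at least $N/2$ elements. For $\sigma\in\{\pm1\}^n$ put
$$\theta_{ij}=\kappa\,\sigma_i\sigma_j\,\mathbf 1\{ij\in G\}.$$
For uniformly random $\sigma$, distinct entries of $\theta$ are orthogonal. By Lemma A.1(2) and Fubini's theorem, we can fix $\sigma$ so that
$$\mathbb P_m\big(\|\theta\|_X>\kappa\tau(X)/\sqrt\delta\big)\le\delta.\tag{8}$$
Replacing $\theta$ by $-\theta$ if necessary, we may also assume that $\sum_s\theta_s(m_s-\frac12)\le0$.

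Let $m'=m+\theta$. Then $V(m')\le V(m)+\kappa^2$, and $m'\in\mathcal M$ because $\kappa\le b/2$. Splitting the vertices according to the sign of $\sigma$ gives
$$4n^2\|\theta\|_\square\ge|\sigma^\top\theta\sigma|=2\kappa|G|\ge\kappa n^2/4.$$
Hence $\|\theta\|_\square\ge\kappa/16=4\varepsilon$.

Draw $X\sim\mathrm{IRG}(m)$. Independently for each $s$, let $Y_s=X_s$ with probability $1-\eta$, and otherwise let $Y_s$ be a fresh Bernoulli variable with mean $m_s+\theta_s/\eta\in[\frac14,\frac34]$. Then $Y\sim\mathrm{IRG}(m')$, and each value of $(X_s,Y_s)$ has probability at least $\eta/16\ge c$. Moreover,
$$Y-m'=(1-\eta)(X-m)+\xi,$$
where, given $X$, the $\xi_s$ are independent and centred with variance at most $\eta$. With $\lambda=\lambda(m')$ and $P=m'+\lambda(Y-m')$ we obtain
$$P-X=\{1-\lambda(1-\eta)\}(m-X)+\theta+\lambda\xi.$$

By (8) and Lemma A.1(2), except with probability $2\delta$,
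$$\|\theta\|_X+\lambda\|\xi\|_X\le\big(\kappa/\sqrt\delta+\lambda\omega\big)\tau(X)\le\tfrac12\omega\tau(X).$$
Since $\eta,\lambda\le\frac14$, on this event $T_P(X)\le(1-3\lambda/4)h_m(X)$. Lemma A.3 therefore applies with $t=(1-3\lambda/4)Q(m)$, and yields
$$Q(m')\le\frac{1-3\lambda/4}{1-\lambda/2}\,Q(m)\le(1-\lambda_*/4)Q(m).\qquad∎$$

**Completion of the proof.** Let $m_0\equiv\frac12$. We first check that $Q(m_0)>0$. Otherwise $\tau(X)=0$, and so $T_p(X)=0$ for all $p$, with $\mathbb P_{m_0}$-probability at least $1-\mu$. The test of $p\equiv\frac14$ would then have power at most $\mu<\beta$ against $m_0$, contrary to (H).

Let $k=\lfloor b^2/(8\kappa^2)\rfloor$. By the choice of $c$,
$$k\ge\frac{8\log n}{\lambda_*}-1.$$
Repeated use of Lemma A.4 gives $m_1,\dots,m_{k+1}\in\mathcal M$, because $V(m_j)\le j\kappa^2\le b^2/8$ for $j\le k$. As $\|m_{k+1}-m_k\|_\square\ge4\varepsilon$, some $m\in\{m_k,m_{k+1}\}$ satisfies $\|m-m_0\|_\square\ge2\varepsilon$. For this $m$,
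$$Q(m)\le e^{-\lambda_*k/4}Q(m_0)\le2n^{-2}Q(m_0).$$

Now take $X\sim\mathrm{IRG}(m)$ and $Y\sim\mathrm{IRG}(m_0)$ independent, and let $P$ be the random null model at $m_0$ built from $Y$. By Lemma A.1(1),
$$T_P(X)\le n\tau(X)\le nh_m(X)/\omega.$$
Lemma A.3, with $m'=m_0$ and $t=nQ(m)/\omega$, gives
$$Q(m_0)\le\frac{2n}\omega\,Q(m)\le\frac4{\omega n}\,Q(m_0).$$
For $n>4/\omega$ this contradicts $Q(m_0)>0$. Hence (H) is false, which proves Theorem 3.1. ∎

### A.3 Proof of Corollary 3.2

Apply Theorem 3.1 with $\alpha=0.06$ and $\beta=0.97$, obtaining $c$, $p$ and $q$. With $\mathbb P_q$-probability at least $0.03$ we have $\pi_p^+(X)>0.06$. By (1), for large $n$ there is therefore a network $x$ with
$$\pi_p^+(x)>0.06,\qquad\|x-p\|_\square\ge\frac c{2\sqrt{\log n}}.$$

Let $U,V$ attain the cut norm of $p-x$. Let $y$ be the complete graph if $\sum_{U\times V}(p_{ij}-x_{ij})>0$, and the empty graph otherwise. Along $p_t=(1-t)p+ty$, $0\le t\le1$, the absolute value of this sum does not decrease. Hence $\|x-p_t\|_\square\ge\|x-p\|_\square$ for all $t$.

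Each function $t\mapsto\pi^\pm_{p_t}(x)$ is a finite sum of continuous non-negative weights times indicators of closed sets, and so is upper semicontinuous. The sets
$$A^\pm=\{t\in[0,1]:\pi^\pm_{p_t}(x)\ge0.06\}$$
are thus closed. They cover $[0,1]$, since $\pi^++\pi^-\ge1$. We have $0\in A^+$. We also have $1\in A^-$, because $T_y(X)=0$ almost surely under $\mathbb P_y$. As $[0,1]$ is connected, some $t$ lies in both sets, and then $\pi_{p_t}(x)\ge0.12$. ∎

## B PROOFS FOR THE CONSTRUCTED KERNELS

Throughout this section $n$ is large, $\rho=n^{-1/4}$, and all error terms are uniform in the models and networks involved.

### B.1 The Function $F$

For $v\in[0,1]^E$ write $\bar v=v/n$. Its Hilbert–Schmidt norm is at most 1. Let $\mathcal B$ be the convex set of symmetric matrices of operator norm at most $\rho$. The point $\Pi_v$ of $\mathcal B$ nearest to $\bar v$ is obtained by clipping the eigenvalues to $[-\rho,\rho]$. With $S_v=\bar v-\Pi_v$,
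$$F(v)=\|S_v\|_{\rm HS}^2=\mathrm{dist}_{\rm HS}(\bar v,\mathcal B)^2\in[0,1].$$

Consider the Bregman divergence
$$D(v',v)=F(v')-F(v)-2\langle S_v,\bar v'-\bar v\rangle.$$
It equals $\|S_{v'}-S_v\|_{\rm HS}^2+2\langle S_v,\Pi_v-\Pi_{v'}\rangle$. The last term is non-negative, because $\Pi_v$ is a projection onto a convex set. Hence
$$D(v',v)\ge\|S_{v'}-S_v\|_{\rm HS}^2\ge\big(\|v'-v\|_{\rm sp}-2\rho\big)_+^2.\tag{9}$$

For an upper bound, let $\Gamma$ project onto the eigenvectors of $\bar v$ whose eigenvalues exceed $\rho/2$ in modulus, and let $\Gamma^\perp$ be the complementary projection. Then $\operatorname{rank}\Gamma\le4/\rho^2$ and $S_v\Gamma^\perp=0$.

Suppose that $H=\bar v'-\bar v$ has operator norm at most $\rho/2$. Then $\Pi_v+\Gamma^\perp H\Gamma^\perp\in\mathcal B$, so
$$F(v')\le\|S_v+H-\Gamma^\perp H\Gamma^\perp\|_{\rm HS}^2.$$
The decomposition $H-\Gamma^\perp H\Gamma^\perp=\Gamma H+\Gamma^\perp H\Gamma$ is orthogonal. It follows that
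$$D(v',v)\le2\|\Gamma H\|_{\rm HS}^2\le8\rho^{-2}\|v'-v\|_{\rm sp}^2\qquad\text{if }\|v'-v\|_{\rm sp}\le\rho/2.\tag{10}$$

Put $R_p(x)=N^{-1}\sum_s|p_s-x_s|$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\|x-p\|_{\rm sp}^2\le R_p(x)\le1.\tag{11}$$

**Lemma B.1.** *There is an absolute constant $C_1$ such that the following hold for all $p\in[0,1]^E$.*

1. *For every $x$, we have $0\le L_pF(x)-2\langle S_x,\bar p-\bar x\rangle\le8\rho^2$. Consequently,*
$$F(p)-F(x)-L_pF(x)\ge\big(\|x-p\|_{\rm sp}-2\rho\big)_+^2-8\rho^2.\tag{12}$$
2. *For every $x$ and $0\le\ell\le\sqrt n$,*
$$L_pw_\ell(x)=-w_\ell(x)\{\ell L_pF(x)+O(1/n)\},\qquad|L_p\tilde w_\ell(x)|=(1+o(1))\,w_\ell(x)R_p(x).$$
3. *On an event $\mathcal G_p$ of $\mathbb P_p$-probability $1-O(1/n)$, each of $|F(X)-F(p)|$, $|L_pF(X)|$ and $\|S_X-S_p\|_{\rm HS}^2$ is at most $C_1\rho^2$, and*
$$R_p(X)\le2\min_xR_p(x)+\rho^2.$$

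*Proof.* Write $r_s=|p_s-x_s|$ and $d_s=F(x^s)-F(x)$.

*Part 1.* Since $\sum_sr_s(x^s-x)=p-x$,
$$L_pF(x)=2\langle S_x,\bar p-\bar x\rangle+\sum_sr_sD(x^s,x).$$
For $s=ij$, (9) and (10) give $0\le D(x^s,x)\le2(\Gamma_{ii}+\Gamma_{jj})/n^2$. These bounds sum to at most $2\operatorname{rank}(\Gamma)/n\le8\rho^2$. Now (12) follows from (9).

*Part 2.* For $s=ij$ we have $|d_s|\le4|(S_x)_{ij}|/n+4/n^2$, so $\sum_sd_s^2=O(n^{-2})$. Both claims follow by Taylor expansion of
$$L_pw_\ell(x)=w_\ell(x)\sum_sr_s(e^{-\ell d_s}-1),\qquad|L_p\tilde w_\ell(x)|=\frac{w_\ell(x)}{2N}\sum_sr_s(1+e^{-\ell d_s}).$$

*Part 3.* By (1) and (10), both $D(X,p)$ and $D(p,X)$ are at most $8C_0^2\rho^2$, except with probability $4e^{-n}$. With (9) this bounds $\|S_X-S_p\|_{\rm HS}^2$.

The variable $2\langle S_p,\bar X-\bar p\rangle$ is centred, with variance at most $2/n^2$. Its modulus is therefore at most $\rho^2$, except with probability $2/n$. Adding $D(X,p)$ bounds $F(X)-F(p)$. By part 1,
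$$L_pF(X)=F(p)-F(X)-D(p,X)+O(\rho^2)=O(\rho^2).$$

Finally, $R_p(X)$ has variance at most $1/N$, and its mean is
$$\frac2N\sum_sp_s(1-p_s)\le\frac2N\sum_s\min(p_s,1-p_s)=2\min_xR_p(x).$$
Chebyshev's inequality completes the proof. ∎

### B.2 Proof of Theorem 4.1

Write $w=w_\ell$, which takes values in $[n^{-1/8},1]$. Then
$$T_p^2=\sqrt n\,(L_pw)^2+(L_p\tilde w_\ell)^2.$$
Fix $x$ with $\|x-p\|_{\rm sp}\ge4/\sqrt{\log n}$, and let $R=R_p(x)$. By (11), $16/\log n\le R\le1$.

On $\mathcal G_p$, Lemma B.1 gives $w(X)=(1+o(1))w(p)$, $R_p(X)\le(2+o(1))R$, and
$$n^{1/4}|L_pw(X)|=w(p)\,O(n^{-1/4}\log n)=o\big(w(p)R\big).$$
Thus $T_p(X)\le3w(p)R$ on $\mathcal G_p$. It suffices to show that $T_p(x)>3w(p)R$.

By (12),
$$\ell\{F(p)-F(x)\}-\ell L_pF(x)\ge2-o(1).$$
If $\ell\{F(p)-F(x)\}\ge3/2$, then
$$T_p(x)\ge|L_p\tilde w_\ell(x)|\ge(1-o(1))\,e^{3/2}w(p)R>3w(p)R.$$
Otherwise $\ell|L_pF(x)|\ge\frac12-o(1)$, and
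$$T_p(x)\ge n^{1/4}|L_pw(x)|\ge n^{1/8}/3>3\ge3w(p)R.\qquad∎$$

### B.3 Proof of Proposition 4.3

*Part 1.* Take $C>2$ with $(C-2)^2-8>2C_1+2$, and suppose that $\|x-p\|_{\rm sp}\ge C\rho$. By (12), either $|L_pF(x)|>C_1\rho^2$ or $F(p)-F(x)>(C_1+2)\rho^2$.

In the first case, the statistic for $K_1$ satisfies $T_p(x)>T_p(X)$ on $\mathcal G_p$.

In the second case, $\ell\rho^2=1$ gives $w_\ell(x)\ge e^2w_\ell(X)$ on $\mathcal G_p$. Also $R_p(X)\le3R_p(x)$ there, by (11). Since $e^2>3$, Lemma B.1(2) shows that the statistic for $K_2$ satisfies $T_p(x)>T_p(X)$ on $\mathcal G_p$.

In both cases the corresponding $P$-value is $O(1/n)$.

*Part 2.* The products $\prod_{s\in G}(x_s-p_s)$, $G\subseteq E$, form a basis of eigenfunctions of $L_p$, with eigenvalues $-|G|$. They have $\mathbb P_p$-mean zero unless $G$ is empty. Hence the Stein equation
$$L_pf=\mathbf 1_B-\mathbb P_p(B),\qquad B=\{x:\|x-p\|_{\rm sp}>C_0n^{-1/2}\},$$
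has a solution $f$. For the kernel $f(x)f(y)$, the statistic equals $1-\mathbb P_p(B)$ on $B$ and $\mathbb P_p(B)$ elsewhere. By (1), every $x\in B$ has $\pi_p^+(x)=\mathbb P_p(B)\le4e^{-n}$. ∎

### B.4 Proof of Proposition 4.4

Take $\ell=n^{1/4}$, $w=w_\ell$ and $J=\lceil\log\log n\rceil$. Let $j(x)\in\{0,\dots,J-1\}$ be $\lfloor|x|/J\rfloor$ reduced modulo $J$. Put $f(x)=2^{j(x)}w(x)$ and
$$K(x,y)=f(x)f(y)+\tilde w_\ell(x)\tilde w_\ell(y).$$

Consider any IRG model with probabilities in $[a,1-a]$. The non-trivial Fourier coefficients of the law of $|X|$ modulo $J^2$ have modulus at most $(1-c_aJ^{-4})^N$, for some $c_a>0$. This law is therefore within $o(1)$ of uniform in total variation, and so is the law of $j(X)$. Moreover, with probability $1-o(1)$ we have $j(X^s)=j(X)$ for all $s$, and then $L_pf(X)=2^{j(X)}L_pw(X)$.

Under $\mathbb P_p$, Lemma B.1 now gives $T_p(X)=(1+o(1))w(p)R_p(X)$ with probability $1-o(1)$. Here $R_p(X)\in[a,1]$. For large $n$, the two-sided test therefore rejects whenever
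$$T_p(x)/w(p)\notin[a/2,2].\tag{13}$$

Now let $X\sim\mathrm{IRG}(q)$, and put $z=2\ell\langle S_q,\bar p-\bar q\rangle$. On $\mathcal G_q$ we have $w(X)=(1+o(1))w(q)$. By parts 1 and 3 of Lemma B.1 and $\ell\rho=1$, we also have
$$\ell L_pF(X)=\ell L_qF(X)+2\ell\langle S_X,\bar p-\bar q\rangle+o(1)=z+O(1).$$
By (9),
$$\ell\{F(p)-F(q)\}-z=\ell D(p,q)\ge n^{1/20}/2.$$

If $z\ge-n^{1/20}/4$, then $w(q)/w(p)\ge\exp(n^{1/20}/4)$. Since $T_p(X)\ge(1-o(1))\,a\,w(X)$, condition (13) holds on $\mathcal G_q$.

If $z<-n^{1/20}/4$, then with probability $1-o(1)$,
$$T_p(X)=(1+o(1))\,2^{j(X)}w(q)|z|.$$
On this event, (13) can fail only when $j(X)$ lies in a deterministic set of at most $\log_2(4/a)+2$ values. This has probability $O(1/J)+o(1)$.

In both cases the power tends to one. ∎
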